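\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm,booktabs,tabularx}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{The schedules on which independence of irrelevant matches and self-consistency are compatible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Csat\'o has shown that no ranking method for paired comparisons satisfies both independence of irrelevant matches and self-consistency, although the two axioms are compatible in round-robin tournaments. We fix the schedule, let only the results vary, and characterize the schedules on which both axioms can be met. If no pair is compared more than once, impossibility occurs exactly when some macrovertex induces a complete bipartite graph $K_{q,q}$ with $q\geq 2$. Almost all schedules without repeated comparisons avoid this, and even have a ranking that is self-consistent whatever the results are. With multiple comparisons the obstructions are still macrovertices, but deciding compatibility is NP-complete. Finally, suppose that all objects have the same number of comparisons and must be tied when every comparison is drawn. Then the axioms are compatible if and only if the schedule is a disjoint union of round-robin tournaments.

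\medskip
\noindent\textbf{\emph{JEL} classification number}: C44, D71

\smallskip
\noindent\textbf{\emph{MSC} class}: 05C50, 68Q17, 91B14
\end{abstract}

\section{Introduction}

In many applications of paired comparisons, it is decided in advance which objects will be compared and how often. The organizer of a tournament then needs a ranking method that behaves well on one particular schedule, for all possible results.

Two natural requirements are independence of irrelevant matches \citep{Rubinstein1980,GHL2014} and self-consistency \citep{CS1997}. \citet{Csato2019a} has proved that they conflict, using four objects compared along a cycle. He has also shown that they are compatible on round-robin problems and on problems with at most three objects. We ask on which schedules the conflict actually arises.

The paper gives a complete answer (Theorem~\ref{T:main}). It is expressed through macrovertices, a concept of \citet{Chebotarev1994} that \citet{Csato2019a} uses to escape from the impossibility. They turn out to be the only place where the impossibility can originate. Without multiple comparisons, the obstructions are the macrovertices inducing $K_{q,q}$ with $q\geq2$, and Csat\'o's cycle is the case $q=2$ (Theorem~\ref{T:unw}). Thus the axioms are compatible on every other cycle, on every tree, and on almost every graph. With multiple comparisons, recognizing the compatible schedules is NP-complete (Theorem~\ref{T:np}).

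These possibility results rely on a bias built into the ranking method. If the bias is excluded by the symmetry axiom, round-robin tournaments are the only connected balanced schedules left (Theorem~\ref{T:sym}). \citet{GHL2014} regard independence of irrelevant matches as undesirable when players face different opponents. Our theorem supports this view on each connected balanced schedule separately.

Some earlier observations are close to ours. \citet[Remark~4.2 and the proof of Theorem~4.1]{Csato2019b} notes that self-consistency allows a strict ranking of a path of draws, but forces a flat ranking of a four-cycle of draws. \citet{CS1999} remark that a related axiom leaves room for preconception. The idea of refining a ranking step by step according to the strength of neighbours is due to \citet{Tennenholtz2004}; see \citet{AT2008} for impossibility theorems in that setting of directed graphs. We add a spectral step, which can continue the refinement after counting neighbours has stopped. To our knowledge, no classification of schedules with respect to the two axioms has been given before.

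Section~\ref{S2} describes the model and the axioms. Section~\ref{S3} proves the characterization, and Section~\ref{S4} examines how compatible schedules can be recognized. Section~\ref{S5} concludes.

\section{Preliminaries}\label{S2}

\subsection{Schedules and rankings}

Let $N=\{1,\dots,n\}$ be the set of objects. A \emph{schedule} is a symmetric matrix $M=[m_{ij}]$ of nonnegative integers with zero diagonal, where $m_{ij}$ is the number of matches between $i$ and $j$. We identify it with its comparison multigraph, so $ij$ is an \emph{edge} if $m_{ij}>0$. Write
\[
m(i,U)=\sum_{k\in U}m_{ik},\qquad d_i=m(i,N),\qquad m=\max_{i,j}m_{ij}.
\]
The schedule is \emph{balanced} if all $d_i$ are equal, \emph{unweighted} if $m\leq1$, and \emph{round-robin} if all its off-diagonal entries are equal (possibly to zero). Its restriction to $V\subseteq N$ is denoted by $M[V]$.

A nonempty set $V\subseteq N$ is a \emph{macrovertex} if $m_{ik}=m_{jk}$ for all $i,j\in V$ and $k\notin V$. Graph theorists call such a set a module. Note that $N$ itself is a macrovertex. Two objects are \emph{twins} if they form a macrovertex. A macrovertex $V$ is called round-robin if $M[V]$ is round-robin, and then any two of its members are twins.

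The set $\mathcal R(M)$ of \emph{results matrices} consists of the real skew-symmetric matrices $R=[r_{ij}]$ with $|r_{ij}|\leq m_{ij}$. The zero matrix $O$ means that all comparisons are drawn. The \emph{row sum} of $i$ is $s_i=\sum_k r_{ik}$. A \emph{scoring procedure on $M$} is a function $f:\mathcal R(M)\to\mathbb R^n$.

A \emph{ranking} is a weak order $\succeq$ on $N$, and each score vector induces one. Its \emph{classes} are the maximal sets of tied objects, and it is \emph{flat} if it has one class. A set $U$ is an \emph{upper set} if $k\in U$ and $\ell\succeq k$ imply $\ell\in U$. A \emph{refinement} of a ranking keeps all its strict preferences, and hence all its upper sets. The all-ones vector is denoted by $\mathbf e$.

\subsection{The axioms}

The first two axioms are those of \citet{Csato2019a}, restricted to $\mathcal R(M)$.

\begin{axiom}
\emph{Independence of irrelevant matches} ($IIM$): if $i,j,k,\ell$ are distinct and $R,R'\in\mathcal R(M)$ differ only in the result between $k$ and $\ell$, then $f_i(R)\geq f_j(R)$ implies $f_i(R')\geq f_j(R')$.
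\end{axiom}

A \emph{decomposition} into $m$ layers is a representation $M=\sum_{p=1}^mM^{(p)}$, $R=\sum_{p=1}^mR^{(p)}$, where each $M^{(p)}$ is unweighted and $R^{(p)}\in\mathcal R(M^{(p)})$. Let $O_i^{(p)}$ be the set of opponents of $i$ in $M^{(p)}$.

\begin{axiom}
\emph{Self-consistency} ($SC$): suppose that a decomposition and bijections $g^{(p)}:O_i^{(p)}\to O_j^{(p)}$ satisfy
\[
r^{(p)}_{ik}\geq r^{(p)}_{j\,g^{(p)}(k)}\quad\text{and}\quad f_k(R)\geq f_{g^{(p)}(k)}(R)\qquad\text{for all $p$ and $k\in O_i^{(p)}$}.
\]
Then $f_i(R)\geq f_j(R)$, and $f_i(R)>f_j(R)$ if at least one of these inequalities is strict.
\end{axiom}

\begin{axiom}
\emph{Symmetry} ($SYM$) \citep{GHL2014}: the ranking induced by $f(O)$ is flat.
\end{axiom}

\begin{definition}
A schedule is \emph{compatible} if some scoring procedure on it satisfies $IIM$ and $SC$.
\end{definition}

The following lemma allows us to apply $SC$ without constructing layers. In it, each match between $i$ and $k$ is given the result $r_{ik}/m_{ik}$.

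\begin{lemma}\label{L:pair}
Let $f$ be self-consistent, $R\in\mathcal R(M)$, and let $i\neq j$ satisfy $d_i=d_j$. Then $f_i(R)\geq f_j(R)$ in each of the following cases, strictly if one of the assumed inequalities is strict.
\begin{enumerate}
\item[(a)] The matches of $i$ can be paired with those of $j$ so that, in every pair, $i$ has at least as good a result against an opponent with at least as high a score.
\item[(b)] Rows $i$ and $j$ of $R$ are zero, and $m(i,U)\geq m(j,U)$ for every upper set $U$ of the ranking induced by $f(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Form a bipartite multigraph on a left and a right copy of $N$. Whenever a match of $i$ against $k$ is paired with a match of $j$ against $\ell$, join left $k$ to right $\ell$. Add $m-m_{ij}$ dummy edges between left $j$ and right $i$. All degrees are at most $m$, so the edges have a proper colouring with $m$ colours \citep{Konig1916}. Left $j$ and right $i$ both meet every colour, hence they meet the same colours on their genuine edges.

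Put the matches represented by genuine edges of colour $p$ into layer $p$. By the previous sentence, this treats the matches between $i$ and $j$ consistently. Distribute the matches not involving $i$ or $j$ so that every layer is unweighted. Now $SC$ applies.

(b) List the opponents of $i$ and of $j$, with multiplicity, in decreasing order of score. Pair them in this order and use (a).
\end{proof}

\section{The characterization}\label{S3}

We first treat symmetric procedures. Then we determine where self-consistency forces symmetry, and combine the two results.

\subsection{Symmetric procedures on balanced schedules}

\begin{theorem}\label{T:sym}
A balanced schedule has a scoring procedure satisfying $IIM$, $SC$ and $SYM$ if and only if each of its connected components is round-robin.
\end{theorem}

\begin{proof}
Let $d$ be the common number of matches. The statement is trivial if $d=0$, so let $d>0$.

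Suppose that every component is round-robin. If $i$ lies in a component $C$ whose pairs meet $\mu$ times, put $f_i=s_i/(\mu|C|)$; this is the least squares rating. It satisfies $IIM$ and $SYM$. The scores in $C$ sum to zero and $d=\mu(|C|-1)$, so $df_i=s_i+\sum_km_{ik}f_k$. This identity implies $SC$.

Conversely, let $f$ satisfy the three axioms. We may assume $n\geq3$. Call an edge $k\ell$ \emph{concordant} if
\[
m_{ik}>m_{jk}\iff m_{i\ell}>m_{j\ell}\qquad\text{for all }i,j\notin\{k,\ell\}.
\]

\emph{Step 1. If an edge is not concordant, its ends can be named $k$ and $\ell$ so that, for all $i,j\notin\{k,\ell\}$,}
\begin{equation}\label{E:disc}
m_{ik}<m_{k\ell},\qquad\text{and}\qquad m_{ik}>m_{jk}\ \Rightarrow\ m_{i\ell}<m_{j\ell}.
\end{equation}
Let $k$ win all its matches against $\ell$, and let all other matches be drawn. By $SYM$ and $IIM$, the objects outside $\{k,\ell\}$ have a common score. Shift the scores to make it $0$, and write $\alpha=f_k$, $\beta=f_\ell$. If $\alpha\leq\beta$, pair the wins of $k$ with the losses of $\ell$, and their draws with each other. Lemma~\ref{L:pair}(a) then gives $\alpha>\beta$, a contradiction. Hence $\alpha>\beta$, and there are three cases.

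Let $\alpha>0>\beta$. If $m_{ik}\geq m_{jk}$ and $m_{i\ell}\leq m_{j\ell}$, with one inequality strict, then Lemma~\ref{L:pair}(b) gives $f_i>f_j$, which is false. So the edge is concordant.

Let $\alpha>\beta\geq0$. Suppose that $m_{ik}\geq m_{k\ell}$. Pair the losses of $\ell$ with draws of $i$ against $k$. The other matches of $\ell$ are draws against objects with score $0$, while those of $i$ are draws against objects with nonnegative scores. Thus $0=f_i>\beta$, a contradiction. Next, $m_{ik}>m_{jk}$ and $m_{i\ell}\geq m_{j\ell}$ would give $f_i>f_j$ by Lemma~\ref{L:pair}(b). So \eqref{E:disc} holds.

The case $0\geq\alpha>\beta$ is the mirror image of the previous one, and gives \eqref{E:disc} with $k$ and $\ell$ interchanged.

\emph{Step 2. Every edge is concordant.}
Otherwise, choose a non-concordant edge $k\ell$ with minimal $m_{k\ell}$, named as in \eqref{E:disc}. Let $A$ be the set of opponents of $k$ other than $\ell$. If $A$ were empty, then $d=m_{k\ell}$, neither end would have another opponent, and the edge would be concordant. So fix $j\in A$. By \eqref{E:disc} and minimality, $kz$ is concordant for every $z\in A$. We claim that $m_{z\ell}>m_{zj}$ for all $z\notin\{j,\ell\}$.
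\begin{itemize}
\item For $z=k$, this is part of \eqref{E:disc}.
\item For $z\in A\setminus\{j\}$, it follows from $m_{\ell k}>m_{jk}$ and the concordance of $kz$.
\item For any other $z$, we have $m_{zk}=0<m_{jk}$, so \eqref{E:disc} gives $m_{z\ell}>m_{j\ell}$. Also $m_{\ell k}>m_{zk}$, so the concordance of $kj$ gives $m_{\ell j}>m_{zj}$.
\end{itemize}
Summing over $z$ yields $d_\ell>d_j$, contrary to balancedness.

\emph{Step 3. Every component is round-robin.}
Take a component $C$ with $|C|\geq3$, and let $u\in C$ have the largest number of distinct opponents. Suppose that $u$ does not meet every other member of $C$. Then there are edges $uv$ and $vz$ with $z\neq u$ and $m_{uz}=0$. Every opponent $j\neq v$ of $u$ has $m_{ju}>m_{zu}$, hence $m_{jv}>m_{zv}>0$. As $v$ also meets $u$ and $z$, it has more distinct opponents than $u$, a contradiction.

Now take distinct $i,j\in C\setminus\{u\}$. Since the edges at $u$ are concordant, every difference $m_{ik}-m_{jk}$ with $k\in C\setminus\{i,j\}$ has the same sign as $m_{iu}-m_{ju}$. These differences sum to $d_i-d_j=0$, so they all vanish. Therefore all pairs in $C\setminus\{u\}$ meet the same number $\mu$ of times, and each of these objects meets $u$ the same number $\mu'$ of times. Balancedness gives $(|C|-1)\mu'=\mu'+(|C|-2)\mu$, that is, $\mu=\mu'$.
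\end{proof}

\subsection{Seedings and rigid macrovertices}

The next notion describes rankings that can be announced before the matches are played, without ever placing an object below one that $SC$ regards as no better.

\begin{definition}
A ranking is a \emph{seeding} of $M$ if, whenever $i\succ j$ and $d_i=d_j$, some upper set $U$ satisfies $m(i,U)>m(j,U)$. Such a set is a \emph{witness} for $i\succ j$. A seeding is \emph{maximal} if no proper refinement of it is a seeding.
\end{definition}

The flat ranking is a seeding, so maximal seedings exist. To check that a refinement of a seeding is a seeding, only the newly separated pairs need to be considered. By Lemma~\ref{L:pair}(b), $f(O)$ induces a seeding whenever $f$ is self-consistent.

\begin{example}\label{X:five}
Consider the five-cycle in which the opponent sets of $1,\dots,5$ are
\[
\{2,3\},\quad\{1,4\},\quad\{1,5\},\quad\{2,5\},\quad\{3,4\}.
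\]
The ranking $1\succ2\succ3\succ4\succ5$ is a seeding. The set $\{1,2,3\}$ is a witness for all pairs involving $1$, the set $\{1,2,3,4\}$ for $2\succ3$, the set $\{1,2\}$ for $4\succ5$, and $\{1\}$ for the remaining pairs. So the hypothesis of $SC$ never holds for a lower ranked object against a higher ranked one. This ranking is self-consistent even if $1$ loses both its matches and $5$ wins both.
\end{example}

\begin{definition}
A schedule is \emph{rigid} if its only seeding is the flat ranking. A macrovertex $V$ is rigid if $M[V]$ is rigid.
\end{definition}

\begin{example}\label{X:rigid}
The complete bipartite graph $K_{q,q}$ is rigid. Objects on the same side have identical rows, so a seeding ties them. If one side $A$ is ranked above the other, the only nontrivial upper set is $A$, which is not a witness because its members have no opponents in it. For the same reason, every schedule on two objects is rigid.
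\end{example}

\begin{lemma}\label{L:macro}
Let $V$ be a macrovertex and $\succeq$ a seeding of $M$.
\begin{enumerate}
\item[(a)] The restriction of $\succeq$ to $V$ is a seeding of $M[V]$. In particular, a rigid macrovertex lies within one class, and twins are tied.
\item[(b)] If $V$ is a class of $\succeq$, then refining it by a seeding of $M[V]$ gives a seeding of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i,j\in V$ and every $U\subseteq N$,
\[
m(i,U)-m(j,U)=m(i,U\cap V)-m(j,U\cap V).
\]
Taking $U=N$ shows that $i$ and $j$ have equally many matches in $M$ exactly when they do in $M[V]$. Both claims follow, since the upper sets of the restriction of a ranking to $V$ are the intersections of its upper sets with $V$.
\end{proof}

Call a ranking \emph{equitable} if $m(i,D)=m(j,D)$ for every class $D$ and all tied objects $i,j$. Let $M_{CD}$ be the submatrix of $M$ with rows $C$ and columns $D$.

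\begin{lemma}\label{L:split}
Let $C,D$ be classes of an equitable seeding. Suppose that $\mathbf u\in\mathbb R^C$, $\mathbf v\in\mathbb R^D$ and $\sigma>0$ satisfy
\[
M_{CD}\mathbf v=\sigma\mathbf u,\qquad M_{DC}\mathbf u=\sigma\mathbf v,
\]
where $\mathbf u=\mathbf v$ if $C=D$. Then refining $C$ by $\mathbf u$ and $D$ by $\mathbf v$ gives a seeding.
\end{lemma}

\begin{proof}
Let $i,j\in C$ with $u_i>u_j$, and put $D_\tau=\{k\in D:v_k\geq\tau\}$. Since $m(i,D)=m(j,D)$,
\[
0<\sigma(u_i-u_j)=\sum_{k\in D}(m_{ik}-m_{jk})v_k=\int_{-\infty}^{\infty}\big[m(i,D_\tau)-m(j,D_\tau)\big]\,\mathrm d\tau.
\]
Hence $m(i,D_\tau)>m(j,D_\tau)$ for some $\tau$. The union of $D_\tau$ and the classes above $D$ is an upper set of the refinement, and it is a witness by equitability. The pairs separated in $D$ are treated in the same way.
\end{proof}

\begin{proposition}\label{P:max}
Every class of a maximal seeding is a rigid macrovertex.
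\end{proposition}

\begin{proof}
A maximal seeding is equitable. Otherwise $m(i,U)$ would be nonconstant on some class for some upper set $U$. We could then refine this class by the values $m(i,U)$, with $U$ as the witness for all new pairs.

Take distinct classes $C$ and $D$. By equitability and the symmetry of $M$, the block $M_{CD}$ has constant row sums and constant column sums. Subtract its average entry from each entry. The resulting matrix $B$ has zero row and column sums.

If $B\neq0$, it has a singular value $\sigma>0$ with nonzero singular vectors, $B\mathbf v=\sigma\mathbf u$ and $B^\top\mathbf u=\sigma\mathbf v$. The coordinates of each vector sum to zero. Thus the vectors are nonconstant and satisfy the equations of Lemma~\ref{L:split}, contradicting maximality.

So every block between two distinct classes is constant, and the classes are macrovertices. They are rigid by Lemma~\ref{L:macro}(b).
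\end{proof}

The proof of the next lemma uses a standard argument on graphs with only one positive eigenvalue; compare \citet{Smith1970}.

\begin{lemma}\label{L:rigid}
A rigid schedule is balanced, and its rows $i$ and $j$ are identical whenever $m_{ij}=0$. In particular, it is connected or zero.
\end{lemma}

\begin{proof}
Ranking by $d_i$ is a seeding, so the schedule is balanced. Hence the flat ranking is equitable, and $\mathbf e^\perp$ is invariant under $M$. By Lemma~\ref{L:split} with $C=D=N$, no eigenvector in $\mathbf e^\perp$ has a positive eigenvalue. So $M$ is negative semidefinite on $\mathbf e^\perp$.

If $m_{ij}=0$, the difference $\mathbf x$ of the $i$th and $j$th unit vectors lies in $\mathbf e^\perp$ and satisfies $\mathbf x^\top M\mathbf x=0$. Therefore $M\mathbf x=\mathbf 0$, and the two rows are identical. Finally, objects in different components can have identical rows only if these rows are zero.
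\end{proof}

\subsection{Compatible schedules}

\begin{theorem}\label{T:main}
For every schedule $M$, the following are equivalent:
\begin{enumerate}
\item[(a)] $M$ is compatible;
\item[(b)] every rigid macrovertex of $M$ is round-robin;
\item[(c)] $M$ has a seeding all of whose classes are round-robin macrovertices.
\end{enumerate}
Given a seeding as in (c), ranking by the seeding and breaking its ties by row sum satisfies $IIM$ and $SC$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $f$ satisfy $IIM$ and $SC$, and let $V$ be a rigid macrovertex with $M[V]\neq0$. Define a procedure $f^V$ on $M[V]$ as follows: complete the results by draws, apply $f$, and keep the scores of $V$. It clearly inherits $IIM$.

It inherits $SC$ as well. Given a decomposition for $M[V]$, add empty layers until there are $m$ of them. For $i\in V$ and $k\notin V$, put the draws between $i$ and $k$ into layers $1,\dots,m_{ik}$, and distribute the draws within $N\setminus V$ in the same way. In each layer, all members of $V$ then have the same opponents outside $V$. So the bijections can be extended by the identity, and the self-consistency of $f$ applies.

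Since $f(O)$ induces a seeding, $f^V$ is symmetric by Lemma~\ref{L:macro}(a). The schedule $M[V]$ is balanced and connected by Lemma~\ref{L:rigid}, so it is round-robin by Theorem~\ref{T:sym}.

(b)$\Rightarrow$(c). Take a maximal seeding and apply Proposition~\ref{P:max}.

(c)$\Rightarrow$(a). Represent the seeding by integers $h_i$, choose $K>2\max_id_i$, and put
\[
f_i(R)=Kh_i+s_i.
\]
The induced ranking refines the seeding by row sum. As $f_i$ depends only on row $i$ of $R$, the procedure satisfies $IIM$.

Suppose that the hypothesis of $SC$ holds for $i$ against $j\neq i$. Then $d_i=d_j$ and $s_i\geq s_j$. Moreover, $m(i,U)\geq m(j,U)$ for every upper set of the induced ranking, and hence for every upper set of the seeding. This excludes $h_j>h_i$. If $h_i>h_j$, or if $h_i=h_j$ and $s_i>s_j$, then $f_i>f_j$, as required.

In the remaining case $f_i=f_j$, and we have to show that no inequality in the hypothesis is strict. Those between results are equalities because $s_i=s_j$. The objects $i$ and $j$ are twins with equal scores, so $\sum_km_{ik}f_k=\sum_km_{jk}f_k$. Hence those between scores are equalities too.
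\end{proof}

The implication (a)$\Rightarrow$(b) uses only results with $r_{ij}\in\{0,\pm m_{ij}\}$. So the theorem remains true if preference intensities are excluded.

In \citet{Csato2019a}, $IIM$ also allows the number of matches between $k$ and $\ell$ to change. This makes no difference on balanced domains.

\begin{corollary}\label{C:domain}
Let $\mathcal M$ be a family of balanced schedules on $N$. Some scoring procedure satisfies $SC$ and this stronger form of $IIM$ on the set of all ranking problems with a schedule in $\mathcal M$ if and only if each member of $\mathcal M$ satisfies condition (b) of Theorem~\ref{T:main}.
\end{corollary}

\begin{proof}
If $i,j,k,\ell$ are distinct, changing only $m_{k\ell}$ alters $d_k$ but not $d_i$. So neither axiom relates two different members of $\mathcal M$, and Theorem~\ref{T:main} can be applied to each separately.
\end{proof}

Thus there is a unique largest family of balanced schedules on which the two axioms can be met. It extends the round-robin domain of \citet[Proposition~4.3]{Csato2019a} as far as possible within the balanced class.

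\section{How to recognize compatible schedules?}\label{S4}

The answer depends on whether two objects may be compared more than once.

\subsection{Unweighted schedules}

\begin{theorem}\label{T:unw}
An unweighted schedule is compatible if and only if none of its macrovertices induces $K_{q,q}$ with $q\geq2$. This can be decided in polynomial time.
\end{theorem}

\begin{proof}
For $q\geq2$, the graph $K_{q,q}$ is rigid by Example~\ref{X:rigid} and is not round-robin. So such a macrovertex makes the schedule incompatible by Theorem~\ref{T:main}.

Conversely, an incompatible schedule has a rigid macrovertex $V$ that is not round-robin. By Lemma~\ref{L:rigid}, the condition $m_{ij}=0$ is an equivalence relation on $V$. Hence $M[V]$ is complete multipartite, and its parts have a common size $q$ because it is balanced. Since it is not round-robin, $q\geq2$ and there are at least two parts. The union of two parts is a macrovertex of $M$ inducing $K_{q,q}$.

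An object outside such a macrovertex meets either both sides or neither, so its row differs from the row of every member. Each side is therefore a maximal set of objects with identical rows. There are at most $n$ such sets, and it suffices to test all pairs of them.
\end{proof}

\begin{corollary}
Every unweighted schedule without a four-cycle is compatible. Among connected, balanced and unweighted schedules with at most four matches per object, the only incompatible ones are $K_{2,2}$, $K_{3,3}$, $K_{4,4}$ and the octahedron $K_{2,2,2}$.
\end{corollary}

\begin{proof}
The first claim is immediate. For the second, take a macrovertex inducing $K_{q,q}$ with $q\geq2$. Either it is the whole schedule, or some outside object meets all its $2q$ members. In the latter case $q=2$ and every object has four matches. Exactly two outside objects then meet the macrovertex, and they have no further matches, which gives the octahedron. All four graphs are incompatible by Theorem~\ref{T:unw}.
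\end{proof}

The phenomenon of Example~\ref{X:five} is the typical one.

\begin{corollary}\label{C:imposed}
An unweighted schedule has a ranking without ties that is self-consistent for every results matrix if and only if it has no twins. The proportion of unweighted schedules on $n$ objects with this property tends to $1$ as $n\to\infty$.
\end{corollary}

\begin{proof}
Such a ranking is a seeding, so there are no twins by Lemma~\ref{L:macro}(a). Conversely, by Lemma~\ref{L:rigid}, a rigid macrovertex with at least two members is either a complete graph or contains two objects with identical rows. In both cases it contains twins. So if there are no twins, a maximal seeding has no ties by Proposition~\ref{P:max}. The procedure of Theorem~\ref{T:main} then returns this seeding for every $R$.

A uniformly random unweighted schedule has twins with probability at most $\binom n2 2^{-(n-2)}$, which tends to zero.
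\end{proof}

\subsection{Multiple comparisons}

Unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{T:unw} has no efficiently testable analogue for general schedules. We use the problem \textsc{Betweenness}. Its input is a finite set $X$ and a list of triples $(x_1,x_2,x_3)$ of distinct elements. It asks whether some linear order of $X$ places $x_2$ between $x_1$ and $x_3$ in every triple, and it is NP-complete \citep{Opatrny1979}.

\begin{theorem}\label{T:np}
Deciding whether a schedule is compatible is NP-complete, even for balanced schedules whose entries are bounded by a polynomial in $n$.
\end{theorem}

\begin{proof}
A seeding as in Theorem~\ref{T:main}(c) can be verified in polynomial time, so the problem is in NP.

\emph{The construction.} Take an instance of \textsc{Betweenness} with at least one triple. For each triple $(x_1,x_2,x_3)$, introduce two new elements $y^+$ and $y^-$, with functions on $X$ given by
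\[
\varphi_{y^\pm}=\pm(\mathbf 1_{x_1}+\mathbf 1_{x_3}-2\cdot\mathbf 1_{x_2}).
\]
Let $Y$ be the set of new elements. Identify $X\cup Y$ with $\{1,\dots,\nu\}$, where $\nu\geq5$, and put $T=7\nu$.

The objects are divided into \emph{groups}, indexed by $X\cup Y$ and three further symbols $a,b,c$. Group $b$ has size $\mu_b=2$, and every other group $g$ has size $\mu_g=3$. For $x,x'\in X$ and $y,y'\in Y$, define symmetric weights between distinct groups by
\[
\begin{array}{lll}
w_{ac}=-2T, & w_{ab}=T, & w_{cb}=2T,\\
w_{ax}=T+x, & w_{cx}=T+x, & w_{bx}=2,\\
w_{ay}=T, & w_{cy}=T+y, & w_{by}=0,\\
w_{xx'}=0, & w_{yy'}=0, & w_{xy}=2+\varphi_y(x).
\end{array}
\]
All weights have absolute value at most $2T$, and only $w_{ac}$ is negative.

Put $H=20nT$ and $S_g=\sum_{h\neq g}\mu_hw_{gh}$. Members of distinct groups $g$ and $h$ meet $H+2w_{gh}>0$ times. Two members of group $g$ meet $(H\mu_g-2S_g)/(\mu_g-1)$ times. This is an integer, and it exceeds $H+4T$ because $|S_g|\leq2nT$. All entries are $O(n^2)$, and every object has $Hn$ matches.

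The groups are round-robin macrovertices. Objects from different groups are not twins, since an object meets its own group mates more often than anyone else does. By Lemma~\ref{L:macro}(a) and Theorem~\ref{T:main}, the schedule is compatible exactly when some linear order of the groups is a seeding.

Let $U$ be a set of groups, identified with their union, and let $i$ belong to group $g$. Then $m(i,U)=H\sum_{h\in U}\mu_h+2F_g(U)$, where
\[
F_g(U)=\begin{cases}\sum_{h\in U}\mu_hw_{gh}&\text{if }g\notin U,\\[2pt] -\sum_{h\notin U}\mu_hw_{gh}&\text{if }g\in U.\end{cases}
\]
So an upper set $U$ is a witness for $g\succ h$ exactly when $F_g(U)>F_h(U)$. Passing to the complement of $U$ changes the sign of every $F_g$, hence the reverse of a seeding is a seeding.

\emph{A seeding gives a solution.} If $g\in U$ and $h\notin U$, then
\[
F_h(U)-F_g(U)\ \geq\ \Gamma_{gh}:=(\mu_g+\mu_h)w_{gh}+\sum_{k\neq g,h}\mu_k\min\{w_{gk},w_{hk}\}.
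\]
We have $\Gamma_{gh}\geq0$ unless $\{g,h\}=\{a,b\}$. Indeed:
\begin{itemize}
\item if $g,h\notin\{a,c\}$, then every term is nonnegative;
\item if $g\in\{a,c\}$ and $h\in X\cup Y$, then $\Gamma_{gh}\geq6T-6T=0$;
\item $\Gamma_{cb}\geq10T-6T>0$, and $\Gamma_{ac}\geq-12T+3\nu T>0$.
\end{itemize}
Consider a linear order of the groups that is a seeding. A witness for its top group against its bottom group contains the former but not the latter. So these groups are $a$ and $b$, and we may assume that $b$ is at the bottom.

Let $y\in Y$, and let $U$ be a witness for $y\succ b$. Then $b\notin U$, and $y\notin U$ because $\Gamma_{yb}\geq0$. Since $w_{ya}=w_{ba}$, $w_{yc}\leq w_{bc}$ and $w_{yy'}=w_{by'}$,
\begin{equation}\label{E:yb}
0<F_y(U)-F_b(U)\leq3\sum_{x\in U\cap X}\varphi_y(x).
\end{equation}
For $y=y^+$, this means that $U$ contains $x_1$ or $x_3$ but not $x_2$. For $y=y^-$, it means that $U$ contains $x_2$ but misses $x_1$ or $x_3$. Thus one of $x_1,x_3$ is above $x_2$ and one is below it. The order induced on $X$ is a solution.

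\emph{A solution gives a seeding.} List the groups from the top as follows: $a$, then $X$ in the order of the solution, then $Y$ in increasing order of index, then $c$, and finally $b$. Let $U_1=\{a\}$, let $U_2$ contain all groups except $b$ and $c$, and let $U_3$ contain all groups except $b$. The values we need are
\[
\begin{array}{c|ccccc}
g&a&x&y&c&b\\\hline
F_g(U_1)&&3(T+x)&3T&-6T&3T\\
F_g(U_2)&4T&-3(T+x)-4&-3(T+y)&\geq9T&3T+6|X|\\
F_g(U_3)&-2T&&&-4T&
\end{array}
\]
where $3T+6|X|<4T$. They provide the following witnesses:
\begin{itemize}
\item $U_1$ for $x\succ y$, $x\succ c$, $x\succ b$ and $y\succ c$;
\item $U_2$ for $a\succ x$, $a\succ y$, $a\succ b$, $c\succ b$ and the pairs within $Y$;
\item $U_3$ for $a\succ c$;
\item $U_1$ or $U_2$ for each pair within $X$, since they order $X$ in opposite ways.
\end{itemize}
Only the pairs $y\succ b$ remain. For $y^+$, let $U$ consist of the groups strictly above $x_2$. For $y^-$, add $x_2$ to this set. In both cases $c\notin U$, so the second inequality in \eqref{E:yb} is an equality, and its right-hand side equals $3$. Thus $U$ is a witness, and the order is a seeding.
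\end{proof}

\section{Conclusions}\label{S5}

We have characterized the fixed schedules on which independence of irrelevant matches and self-consistency can be satisfied together. Table~\ref{Tab} collects the results.

\begin{table}[htbp]
\centering
\caption{When can the axioms be met on a fixed schedule?}\label{Tab}
\smallskip
\begin{tabularx}{\textwidth}{ll>{\raggedright\arraybackslash}Xl}\toprule
Schedules&Axioms&Necessary and sufficient condition&Theorem\\\midrule
Arbitrary&$IIM$, $SC$&Every rigid macrovertex is round-robin (NP-complete to decide)&\ref{T:main}, \ref{T:np}\\
Unweighted&$IIM$, $SC$&No macrovertex induces $K_{q,q}$ with $q\geq2$&\ref{T:unw}\\
Balanced&$IIM$, $SC$, $SYM$&Every component is round-robin&\ref{T:sym}\\\bottomrule
\end{tabularx}
\end{table}

The seeded procedures are not meant for practical use, as they may ignore the results altogether (Corollary~\ref{C:imposed}). They show that, on almost all unweighted schedules, the two axioms alone give no argument against independence of irrelevant matches. The argument needs symmetry, and then it applies to every connected balanced schedule that is not round-robin. Symmetry is not among the assumptions of Csat\'o's theorem, but on his four-cycle it is implied by self-consistency.

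Two questions remain open. The first is to extend Theorem~\ref{T:sym} to unbalanced schedules, where self-consistency compares fewer pairs of objects. The second is to describe the possibility domains that contain several unbalanced schedules, when independence is also required under changes in the number of matches.

\end{document}
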